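\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mA}{\bs{A}} \newcommand{\mB}{\bs{B}}
\newcommand{\mD}{\bs{D}} \newcommand{\mG}{\bs{G}}
\newcommand{\mI}{\bs{I}} \newcommand{\mU}{\bs{U}}
\newcommand{\mV}{\bs{V}} \newcommand{\mY}{\bs{Y}}
\newcommand{\mZ}{\bs{Z}} \newcommand{\proj}{\bs{\Pi}}
\newcommand{\va}{\bs{a}} \newcommand{\ve}{\bs{e}}
\newcommand{\vg}{\bs{g}} \newcommand{\vq}{\bs{q}}
\newcommand{\vr}{\bs{r}} \newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}} \newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}} \newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}} \newcommand{\vphi}{\bs{\phi}}
\newcommand{\T}{\mathrm{T}} \newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}} \newcommand{\cO}{\mathcal{O}}
\newcommand{\OP}{\mathcal{O}_{\mathrm{P}}}
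\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\cA}{\mathcal{A}} \newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}} \newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}} \newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}} \newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Spectral Outliers of Vanishing Power Can Force Message-Passing
to Use Order $N^{1/3}$ Matrix-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many matrix-vector products are needed in the
worst case to match orthogonal/vector approximate message-passing
(OAMP/VAMP). The $M\times N$ sensing matrix is right-orthogonally invariant,
and its eigenvalue distribution converges, together with its mean, to a
compactly supported law. Convolutional AMP was designed for this setting and
spends two products per iteration. For every limiting law and every budget of
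$o(N^{1/3})$ products, we construct an ensemble on which no algorithm that
accesses the matrix only through such products has non-vanishing correlation
with the signal. This holds for every zero-mean, unit-variance i.i.d.\ signal
and every positive Gaussian noise level. The obstruction is a set of $o(N)$
singular values with a vanishing share of the power, which does not affect the
state evolution of OAMP/VAMP. Conversely, $cN^{1/3}$ products reproduce any
fixed number of OAMP/VAMP iterations, for any $c>0$. When $p$ moments
converge, the threshold is $N^{1/(2p+1)}$ for Gaussian signals and limiting
laws with more than $p/2$ positive support points.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onvolutional} approximate message-passing
(CAMP)~\cite{Takeuchi20} was introduced to obtain the accuracy of
orthogonal/vector AMP (OAMP/VAMP)~\cite{Ma17,Rangan19} at the cost of
AMP~\cite{Donoho09}. Each iteration multiplies one vector by the sensing
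matrix and one by its transpose. Bayes-optimal CAMP~\cite{Takeuchi21} and
memory AMP~\cite{Liu22} improved its convergence while keeping a constant
number of products per iteration.

The spectral assumption stated in \cite{Takeuchi20,Takeuchi21} is convergence
of the eigenvalue distribution to a compactly supported law. This allows
outlying eigenvalues, and so does the state evolution (SE) of
OAMP/VAMP~\cite[Eq.~(30)]{Rangan19}. Taps computed from the limiting law do
not detect outliers. In particular, \cite[Corollary~1]{Takeuchi20} shows that
CAMP falls back to AMP for Gaussian matrices with non-zero mean, which have
one outlier. A single outlier is easy to remove by other means. It is
therefore natural to ask whether a better Onsager correction, or any other
processing between the products, can cover every matrix that OAMP/VAMP covers.

This paper shows that this is impossible with $o(N^{1/3})$ products, where $N$
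is the signal dimension. Outliers with a vanishing share of the power can
prevent every such algorithm from doing better than the all-zero estimate, for
every zero-mean, unit-variance i.i.d.\ signal in Gaussian noise
(Theorem~\ref{theorem1}). Finitely many moment conditions do not remove the
obstruction. If $p$ moments converge and the signal is Gaussian, the error can
remain at that of a $\lfloor p/2\rfloor$-stage linear filter for
$o(N^{1/(2p+1)})$ products (Theorem~\ref{theorem2}). Both orders are exact,
with no logarithmic gap, provided that the limiting law has more than $p/2$
positive support points (Theorem~\ref{theorem3} and
Corollary~\ref{corollary2}). The hard matrices have unbounded spectral norm,
so the results do not conflict with the analysis of CAMP or memory AMP for
matrices of bounded norm.

The estimation lower bounds of \cite{Celentano20} concern a fixed number of
first-order iterations with Gaussian matrices. The closest results for a
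growing number of products are on linear systems and quadratic
minimization~\cite{Braverman20,Liu23,Derezinski26}. Liu et al.~\cite{Liu23}
found the exponent $1/(2p+1)$, up to logarithmic factors, for minimization
under a Schatten-norm constraint. Derezi\'nski et al.~\cite{Derezinski26}
proved that conjugate gradient (CG) is order-optimal for worst-case systems
with outliers, and deduced a separation between product access and entrywise
access. These bounds exclude an accurate solution of a linear system. They do
not exclude an informative estimate of a random signal, possibly one that
exploits sparsity. We exclude any non-vanishing correlation, and we do so for
a prescribed limiting spectrum.

The main difficulty is that, for a budget of $t$ products, only $\cO(t)$
singular values can be of order $t$. The usual reduction to block Krylov
data~\cite{Chewi23} supplies order $t^{2}$ vectors, which is enough to resolve
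them. We instead control adaptive queries with a nearly conserved quadratic
form at each dyadic scale, and combine the scales by the Poisson integral.

\section{Measurement Model}
The measurements are
\begin{equation} \label{model}
\vy=\mA\vx+\vw,\quad \vw\sim\mathcal{N}(\bs{0},\sigma^{2}\mI_{M}),
\end{equation}
where $\mA\in\RR^{M\times N}$, $\vx$, and $\vw$ are independent and
$\sigma^{2}>0$ is fixed. The elements of $\vx$ are independent and identically
distributed (i.i.d.) according to a fixed law with zero mean and unit
variance. All limits are taken as $N\to\infty$ with $M\leq N$ and
$M/N\to\delta\in(0,1]$.

Fix a compactly supported probability distribution $\nu$ on $[0,\infty)$ with
unit mean and $\nu(\{0\})\geq1-\delta$. For an integer $p\geq1$, let
$\cA_{p}(\nu)$ be the class of right-orthogonally invariant ensembles with the
following properties: $\E\|\mA\|_{\mathrm{F}}^{2}=N$ holds, the empirical
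eigenvalue distribution of $\mA^{\T}\mA$ converges weakly to $\nu$ almost
surely, and
\begin{equation} \label{moment}
\mu_{k}=\frac{1}{N}\mathrm{Tr}\{(\mA^{\T}\mA)^{k}\}
\to\int\lambda^{k}d\nu,\quad k=1,\ldots,p
\end{equation}
almost surely. Every ensemble in $\cA_{1}(\nu)$ satisfies the matrix
assumptions stated in \cite{Takeuchi20,Takeuchi21,Rangan19}. The analysis in
\cite{Takeuchi20} also uses (\ref{moment}) for all $k$. This is an additional
hypothesis, since it does not follow from weak convergence.

A \emph{$t$-product algorithm} receives $\vy$ and an independent random seed.
In each of at most $t$ steps it either makes a \emph{forward query}
$\vv\in\RR^{N}$ and receives the answer $\mA\vv$, or makes an \emph{adjoint
query} $\vu\in\RR^{M}$ and receives $\mA^{\T}\vu$. It then outputs
$\hat{\vx}\in\RR^{N}$. The queries and the output are arbitrary measurable
functions of the data received so far. The algorithm knows the distributions
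of $\mA$, $\vx$, and $\vw$, and has unlimited memory and computation. This
covers AMP, CAMP, and memory AMP with arbitrary denoisers and damping, when
their spectral parameters are deterministic or estimated from products.
Algorithms that are also given the realized singular values are treated in
Corollary~\ref{corollary1}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\proj_{\cU}$ for
the orthogonal projection onto a subspace $\cU$, and $\cK\ominus\cU$ for
$\cK\cap\cU^{\perp}$. The symbols $\OP$ and $\oP$ denote orders in
probability. The letter $C$ denotes constants independent of $N$.

\section{Lower Bounds}
\subsection{Ensemble} \label{sec_ensemble}
Fix $p$ and a budget $t_{N}=o(N^{1/(2p+1)})$. Put
$t=\max\{t_{N},\lceil\ln^{2}N\rceil\}+2$, and let $R\to\infty$ so slowly that
\begin{equation} \label{R}
R^{2p}t^{2p+1}=o(N).
\end{equation}
Define $L=\lfloor\frac{1}{2}\log_{2}t\rfloor$ and
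\begin{equation}
\Delta_{\ell}=2^{-\ell}Rt,\quad d_{\ell}=32\cdot3^{\ell}t,
\end{equation}
so that $R\sqrt{t}\leq\Delta_{L}<2R\sqrt{t}$. The outliers form a symmetric
block-diagonal matrix $\mD$ with two kinds of blocks.

The first kind covers the interval $[-\Delta_{L},\Delta_{L}]$. Let
$s_{0},\ldots,s_{t}$ and $\omega_{0},\ldots,\omega_{t}>0$ be the nodes and
weights of Gauss quadrature on this interval for the density
\begin{equation}
\omega(s)=(R^{2}+s^{2})^{-p-1}.
\end{equation}
The quadrature is exact for polynomials of degree at most $2t+1$. For each
$i$, the matrix $\mD$ has a block $s_{i}\mI_{N_{i}}$ with
$N_{i}=\lceil N\omega_{i}\rceil+32t$.

The second kind covers the larger scales. A $d\times d$ matrix from the
Gaussian orthogonal ensemble (GOE) is symmetric and has independent zero-mean
Gaussian elements, with variance $1/d$ above the diagonal and $2/d$ on it. For
$\ell=0,\ldots,L-1$, the matrix $\mD$ has a block $\Delta_{\ell}\mG_{\ell}$,
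where the $\mG_{\ell}$ are independent $d_{\ell}\times d_{\ell}$ GOE matrices.
We replace $\mG_{\ell}$ by zero if $\|\mG_{\ell}\|>3$. This event has
probability exponentially small in $d_{\ell}$~\cite{Davidson01}, so with
probability tending to one no block is replaced.

The dimension of $\mD$ is $d_{D}=\cO(N/R+t^{2})=o(N)$. From
$\int s^{2p}\omega(s)ds\leq\pi/R$ and $3<4^{p}$, we obtain the deterministic
bound
\begin{equation} \label{trace}
\mathrm{Tr}(\mD^{2p})\leq\frac{\pi N}{R}+CR^{2p}(t^{p+2}+t^{2p+1})=o(N).
\end{equation}
Hence $\mathrm{Tr}(\mD^{2k})\leq d_{D}+\mathrm{Tr}(\mD^{2p})=o(N)$ for all
$k\leq p$.

Let $\mB$ be a deterministic $(M-d_{D})\times(N-d_{D})$ matrix of bounded norm
such that the eigenvalue distribution of $\mB^{\T}\mB$ tends to $\nu$. Rescale
it by a factor $1+o(1)$ so that
$\|\mB\|_{\mathrm{F}}^{2}+\E\|\mD\|_{\mathrm{F}}^{2}=N$. For large $N$, the
ensemble is
\begin{equation} \label{ensemble}
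\mA=\mU\mA_{0}\mV^{\T},\quad \mA_{0}=\mathrm{diag}\{\mB,\mD\},
\end{equation}
with Haar orthogonal matrices $\mU$ and $\mV$, independent of each other and
of $\mA_{0}$. It belongs to $\cA_{p}(\nu)$ by (\ref{trace}). It does not
depend on the signal distribution, the noise variance, or the algorithm.

\subsection{Polynomial Representation}
Let $\mZ=(\vz_{1},\ldots,\vz_{t})\in\RR^{N\times t}$ and
$\mZ'=(\vz_{1}',\ldots,\vz_{t}')\in\RR^{M\times t}$ be standard Gaussian
matrices, independent of each other and of $\mA_{0}$. A \emph{span procedure}
computes at most $t$ products with $\mA_{0}$ or $\mA_{0}^{\T}$. Each is
applied to a linear combination of columns of $\mZ$ or $\mZ'$ and earlier
products. The coefficients may depend on $\mZ$, $\mZ'$, the earlier products,
and an independent auxiliary variable.

We call $\mV^{\T}\vv$ and $\mU^{\T}\vu$ the \emph{rotated} versions of
$\vv\in\RR^{N}$ and $\vu\in\RR^{M}$. The first lemma is a form of the standard
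conditioning argument for Haar matrices~\cite{Rangan19,Lu21,Chewi23}.

\begin{lemma} \label{lemma1}
Consider at most $t$ adaptive queries to (\ref{ensemble}), made with a seed
independent of $(\mU,\mV,\mA_{0})$. They can be realized so that the rotated
queries and answers form a span procedure with the following property. Let
$\proj_{i}$ project onto the span of the rotated $N$-dimensional queries and
answers before step~$i$. Then $\proj_{i}$ is independent of $\vz_{i}$, and a
forward query $\vv$ in step~$i$ satisfies
\begin{equation} \label{fresh}
(\mI-\proj_{i})\mV^{\T}\vv\in\mathrm{span}\{(\mI-\proj_{i})\vz_{i}\}.
\end{equation}
The analogous statement holds for adjoint queries and $\vz_{i}'$. The lemma
remains true if step~1 has no query and delivers the answer
$\mU(\mA_{0}\vz_{1}+\sigma\vz_{1}')$, with $\mU$ and $\mV$ independent of
$(\vz_{1},\vz_{1}')$.
\end{lemma}
\begin{IEEEproof}
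Expose $\mU$ and $\mV$ only on the vectors that have occurred. Given the
exposed part, each matrix is a Haar isometry between the remaining orthogonal
complements. If a forward query has a new component, its image under
$\mV^{\T}$ therefore has a uniform direction in the range of $\mI-\proj_{i}$.
We take the direction of $(\mI-\proj_{i})\vz_{i}$, where $\vz_{i}$ has not
been used before. If a rotated answer in $\RR^{N}$ has a new component, its
image under $\mV$ has a uniform direction in the corresponding complement. We
draw this direction from the auxiliary variable, which also contains the seed.
Treat $\mU$ in the same way, and complete both matrices at the end with Haar
isometries. This construction has the correct joint law, and it accesses
$\mA_{0}$ only through the products of a span procedure. For the last claim,
apply it conditionally on $(\vz_{1},\vz_{1}')$.
\end{IEEEproof}

Every linear combination $\va$ of the columns and the products has a
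\emph{symbol} $P(s)=\sum_{k=0}^{t}P_{k}s^{k}$, with $P_{k}\in\RR^{2t}$. The
symbols of the $2t$ columns are the standard basis vectors, symbols combine
linearly, and a product multiplies the symbol by $s$. Let the subscripts $B$
and $D$ select the rows belonging to $\mB$ and $\mD$. For $\va\in\RR^{N}$ we
have
\begin{equation} \label{symbol}
\va_{D}=\sum_{k}\mD^{k}(\mZ_{D},\mZ_{D}')P_{k},\quad
\va_{B}=\sum_{k}\bs{T}_{k}P_{k},
\end{equation}
where $\bs{T}_{2j}=((\mB^{\T}\mB)^{j}\mZ_{B},\bs{O})$ and
$\bs{T}_{2j+1}=(\bs{O},(\mB^{\T}\mB)^{j}\mB^{\T}\mZ_{B}')$.

The next lemma limits how short an adaptively chosen vector can be on a GOE
block, relative to its symbol. It applies even when the dimension of the block
is proportional to $t$.

\begin{lemma} \label{lemma2}
Let $\mG$ be a $d\times d$ GOE matrix with $d\geq32t$, and let
$\mY\in\RR^{d\times2t}$ be an independent standard Gaussian matrix. Suppose
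that at most $t$ products with $\mG$ are computed. Each is applied to a linear
combination of the columns of $\mY$ and earlier products, with coefficients
depending on these vectors and an independent variable. Then there is a random
polynomial $K(\lambda)\geq0$ such that every linear combination $\va$ of the
columns and products, with symbol $P$, satisfies
$\|P(\lambda)\|^{2}\leq K(\lambda)\|\va\|^{2}$ for all real $\lambda$, and
\begin{equation} \label{K}
\E K(\lambda)\leq
\begin{cases}
Ct\exp(Ct^{2}/d) & \text{for $|\lambda|\leq1$,}\\
(C|\lambda|)^{2t} & \text{for $|\lambda|>1$.}
\end{cases}
\end{equation}
\end{lemma}
\begin{IEEEproof}
At any time, let $\cU$ be the span of the queries and let
$\cK=\mathrm{range}(\mY)+\mG\cU$. Then $\cU\subset\cK$ and
$m=\dim\cK\leq3t$. Fix $\lambda$ and $j\leq2t$. We maintain a vector
$\vphi\in\cK$ such that $\mY^{\T}\vphi$ is the $j$th standard basis vector and
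\begin{equation} \label{phi}
\vphi^{\T}\mG\vq=\lambda\vphi^{\T}\vq\quad\text{for all $\vq\in\cU$.}
\end{equation}
These conditions give $[P(\lambda)]_{j}=\vphi^{\T}\va$ by induction on the
products. We can thus take $K(\lambda)$ to be the sum over $j$ of the final
values of $\|\vphi\|^{2}$. Initially,
$\|\vphi\|^{2}=[(\mY^{\T}\mY)^{-1}]_{jj}$, which has mean $1/(d-2t-1)$.

Define two vectors in $\cK\ominus\cU$ and a quadratic form by
\begin{equation}
\vu=\proj_{\cU^{\perp}}\vphi,\quad
\vr=\proj_{\cU^{\perp}}\mG\proj_{\cU}\vphi,
\end{equation}
\begin{equation}
\Psi=\|\vu\|^{2}+\|\vr\|^{2}-\bar{\lambda}\vu^{\T}\vr,
\end{equation}
where $\bar{\lambda}=\lambda$ for $|\lambda|\leq1$ and $\bar{\lambda}=0$
otherwise. In both cases $\|\vu\|^{2}+\|\vr\|^{2}\leq2\Psi$.

A query in $\cU$ changes nothing. Any other query may be taken to be a unit
vector $\vq\in\cK\ominus\cU$. Write $\vu=\alpha\vq+\vu'$ and
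$\vr=\beta\vq+\vr'$ with $\vu',\vr'\perp\vq$. Given the past, the compression
of $\mG$ to $\cU^{\perp}$ retains its original Gaussian
law~\cite{Bolthausen14,Simchowitz18}. Hence
\begin{equation}
\mG\vq=\proj_{\cU}\mG\vq+h\vq+\vg+\chi\bs{n},
\end{equation}
where $h$, $\vg$, and $\chi\bs{n}$ are conditionally independent zero-mean
Gaussians. The scalar $h$ has variance $2/d$. The vectors $\vg$ and
$\chi\bs{n}$ have covariance $d^{-1}\mI$ on
$\cK\ominus(\cU+\RR\vq)$ and on $\cK^{\perp}$, respectively, and
$\|\bs{n}\|=1$.

Since $\vphi^{\T}\proj_{\cU}\mG\vq=\beta$, condition (\ref{phi}) is maintained
by adding $\xi\bs{n}$ to $\vphi$, with
\begin{equation}
\xi=\chi^{-1}(\lambda\alpha-\beta-h\alpha-\vg^{\T}\vu').
\end{equation}
The updated vectors are
\begin{equation}
\vu_{+}=\vu'+\xi\bs{n},\quad \vr_{+}=\vr'+\alpha(\vg+\chi\bs{n}).
\end{equation}
Take expectations given the past. From $\E\chi^{-2}=d/(d-m-2)$ and
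$\E[\|\vg\|^{2}+\chi^{2}]\leq1$ we get
\begin{IEEEeqnarray}{rl}
\E\|\vu_{+}\|^{2}&\leq\|\vu'\|^{2}
+\frac{d(\lambda\alpha-\beta)^{2}+2\|\vu\|^{2}}{d-m-2},\nonumber\\
\E\|\vr_{+}\|^{2}&\leq\|\vr'\|^{2}+\alpha^{2},\nonumber\\
\E[\vu_{+}^{\T}\vr_{+}]&=(\vu')^{\T}\vr'+\alpha(\lambda\alpha-\beta).
\end{IEEEeqnarray}
Combining these gives
\begin{IEEEeqnarray}{rl}
\E\Psi_{+}-\Psi\leq{}&(\lambda-\bar{\lambda})\alpha(\lambda\alpha-2\beta)
\nonumber\\
&+\frac{(m+2)(\lambda\alpha-\beta)^{2}+2\|\vu\|^{2}}{d-m-2}.
\end{IEEEeqnarray}
For $|\lambda|\leq1$ the first term vanishes, so
$\E\Psi_{+}\leq(1+Ct/d)\Psi$. For $|\lambda|>1$ we have
$\E\Psi_{+}\leq C\lambda^{2}\Psi$. Initially $\Psi=\|\vphi\|^{2}$, and each
step increases $\|\vphi\|^{2}$ by $\xi^{2}\leq2\Psi_{+}$. Summing over the
steps and over $j$ proves (\ref{K}).
\end{IEEEproof}

We now show that, on the block $\mB$, every vector available to a span
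procedure is described by a polynomial of degree at most $p$, up to a
negligible error. The logarithmic integral in the proof is a classical tool of
weighted polynomial approximation~\cite{Koosis88}.

\begin{lemma} \label{lemma3}
For every span procedure there is $\Gamma=\OP(1)$ such that, with probability
tending to one, every linear combination $\va\in\RR^{N}$ of the columns and
products with $\|\va\|^{2}\leq N$ has a symbol satisfying
\begin{equation} \label{coefficient}
\|P_{k}\|\leq\Gamma R^{p+1/2-k}\quad\text{for all $k\geq0$.}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We may work with the GOE blocks before replacement. Let $\mY_{i}$ consist of
the rows of $(\mZ_{D},\mZ_{D}')$ that belong to $s_{i}\mI_{N_{i}}$. Its
smallest singular value is at least $\sqrt{N_{i}}-\sqrt{2t}-u$ with
probability at least $1-e^{-u^{2}/2}$~\cite{Davidson01}. With
$u=\sqrt{N_{i}}/4$, it is at least $\sqrt{N_{i}}/2$ for all $i$, except with
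probability $(t+1)e^{-t}$. By (\ref{symbol}),
$N\geq\sum_{i}\|\mY_{i}P(s_{i})\|^{2}$. Exactness of the quadrature then
gives
\begin{equation} \label{low}
\int_{-\Delta_{L}}^{\Delta_{L}}\|P(s)\|^{2}\omega(s)ds\leq4.
\end{equation}

Next apply Lemma~\ref{lemma2} to each $\mG_{\ell}$, including all other blocks
and rows in the independent variable. Denote the result by $K_{\ell}$. Put
$K_{*}(s)=K_{\ell}(s/\Delta_{\ell})$ for
$\Delta_{\ell+1}<|s|\leq\Delta_{\ell}$, and
$K_{*}(s)=K_{0}(s/\Delta_{0})$ for $|s|>\Delta_{0}$. Then
$\|P(s)\|^{2}\leq NK_{*}(s)$ for $|s|>\Delta_{L}$. The random variable
\begin{equation} \label{J}
J=\int_{|s|>\Delta_{L}}\frac{R}{s^{2}}\ln\{1+NK_{*}(s)\}ds
\end{equation}
does not depend on $\va$. Jensen's inequality and (\ref{K}) yield
\begin{IEEEeqnarray}{rl}
\E J\leq{}&C\sum_{\ell=0}^{L-1}\frac{2^{\ell}}{t}
\left(\ln N+\frac{t}{3^{\ell}}\right)\nonumber\\
&+\frac{C}{t}\int_{1}^{\infty}\frac{\ln N+t\ln(Cu)}{u^{2}}du=\cO(1),
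\label{EJ}
\end{IEEEeqnarray}
because $2^{L}\leq\sqrt{t}$ and $\ln N\leq\sqrt{t}$.

Let $z=Re^{\mathrm{i}\theta}$ with $\theta\in(0,\pi)$, and let
$h_{z}(s)=R\sin\theta/(\pi|z-s|^{2})$ be the Poisson kernel, a probability
density on $\RR$. The distance $|z-s|$ is at least $R\sin\theta$ and at least
$|s|\sin\theta$. Therefore
\begin{equation} \label{kernel}
h_{z}(s)\leq\frac{2R}{\pi(R^{2}+s^{2})\sin\theta}.
\end{equation}
We also have $h_{z}(s)\leq2R/s^{2}$ for $|s|\geq2R$. Every polynomial
satisfies
\begin{equation} \label{Poisson}
\ln\|P(z)\|^{2}\leq\int h_{z}(s)\ln\|P(s)\|^{2}ds.
\end{equation}
For scalar polynomials this follows by factorization. The vector case follows
by taking the inner product with $P(z)/\|P(z)\|$.

Put $H(s)=R(R^{2}+s^{2})^{p}\geq1$. Let $f(s)=\|P(s)\|^{2}/H(s)$ for
$|s|\leq\Delta_{L}$ and $f(s)=0$ otherwise. For all real $s$,
\begin{equation}
\ln\|P\|^{2}\leq\ln H+\ln(1+f)+1_{\{|s|>\Delta_{L}\}}\ln(1+NK_{*}).
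\end{equation}
Integrate the three terms against $h_{z}$. The first gives
$\ln(R|z+\mathrm{i}R|^{2p})\leq\ln(4^{p}R^{2p+1})$. The second gives at most
$\ln\{1+8/(\pi\sin\theta)\}$, by Jensen's inequality, (\ref{low}), and
(\ref{kernel}). The third gives at most $2J$. Thus
\begin{equation}
\|P(Re^{\mathrm{i}\theta})\|^{2}\leq
\frac{4^{p+1}e^{2J}R^{2p+1}}{|\sin\theta|},
\end{equation}
which holds on the lower half-circle by conjugation. Since
$|\sin\theta|^{-1/2}$ is integrable, Cauchy's formula proves
(\ref{coefficient}) with $\Gamma=Ce^{J}$. By (\ref{EJ}), $\Gamma=\OP(1)$.
\end{IEEEproof}

\subsection{Impossibility of Weak Recovery}
\begin{theorem} \label{theorem1}
Let $t_{N}=o(N^{1/3})$, and let $\mA$ be the ensemble (\ref{ensemble}) in
$\cA_{1}(\nu)$. For every zero-mean, unit-variance i.i.d.\ signal, every
$\sigma^{2}>0$, and every sequence of $t_{N}$-product algorithms,
\begin{equation}
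|\hat{\vx}^{\T}\vx|\leq\oP(1)\|\hat{\vx}\|\|\vx\|.
\end{equation}
In particular, the mean-square error (MSE) satisfies
$\liminf N^{-1}\E\|\hat{\vx}-\vx\|^{2}\geq1$.
\end{theorem}
\begin{IEEEproof}
Append $\hat{\vx}$ as a last forward query. Let $\cQ_{i}$ be the span of the
$N$-dimensional queries and answers in the first $i$ steps, with
$\cQ_{0}=\{\bs{0}\}$. Fix $\zeta\in(0,1/10)$, and let $\tau$ be the first $i$
such that
\begin{equation} \label{stop}
\|\proj_{\cQ_{i}}\vx\|^{2}>\zeta\|\vx\|^{2},
\end{equation}
with $\tau=\infty$ if there is none. It suffices to prove
$\Pr(\tau<\infty)\to0$. The first two steps below show that the new directions
in adjoint answers are nearly orthogonal to the signal. The third shows that
no other part of the data can compensate for this.

\emph{Step 1: Near-orthogonality.}
Consider a procedure whose seed contains $\vx$ and $\vw$. It makes the forward
query $\vx$, forms $\vy$, and runs the algorithm. It uses at most $t$ queries,
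so Lemmas~\ref{lemma1} and~\ref{lemma3} apply. From each of its forward
queries, take the component orthogonal to all earlier $N$-dimensional queries
and answers. Let $\cE$ be the span of these components, so that $\vx\in\cE$.
Let $\cS$ be the span of the adjoint answers. We claim
\begin{equation} \label{angle}
\|\proj_{\cE}\proj_{\cS}\|=\oP(1).
\end{equation}

Let $\va\in\mV^{\T}\cS$ with $\|\va\|^{2}=N$. Its symbol has $P_{0}=0$. Since
$\|\mZ\|+\|\mZ'\|=\OP(\sqrt{N})$ and $\|\mB\|$ is bounded, (\ref{symbol}) and
(\ref{coefficient}) give
\begin{equation}
\|\va_{B}-\bs{T}_{1}P_{1}\|=\OP(\sqrt{N/R}),\quad
\|P_{1}\|=\OP(\sqrt{R}),
\end{equation}
uniformly in $\va$. Furthermore, $\|\mZ_{D}\|=\oP(\sqrt{N})$ and
$\E\|\mZ_{B}^{\T}\mB^{\T}\mZ_{B}'\|_{\mathrm{F}}^{2}\leq t^{2}N$. Hence
\begin{equation} \label{Za}
\|\mZ^{\T}\va\|=\oP(N)+\OP(t\sqrt{RN})=\oP(N)
\end{equation}
uniformly, by (\ref{R}).

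By Lemma~\ref{lemma1}, $\E\sum_{i}\|\proj_{i}\vz_{i}\|^{2}\leq t^{2}$. In
particular, $\|(\mI-\proj_{i})\vz_{i}\|\geq\sqrt{N}/2$ for all $i$ with
probability tending to one. By (\ref{fresh}), some of these vectors form an
orthogonal basis of $\mV^{\T}\cE$. Every unit vector in $\mV^{\T}\cE$ is
therefore within $\OP(t/\sqrt{N})$ of some $\mZ\bs{c}$ with
$\|\bs{c}\|\leq2/\sqrt{N}$. Together with (\ref{Za}), this proves
(\ref{angle}).

\emph{Step 2: New directions.}
Let $\vq_{i}$ be a unit vector spanning $\cQ_{i}\ominus\cQ_{i-1}$, or zero if
this space is trivial. Put $a_{i}=\vq_{i}^{\T}\vx$ and
$\vx_{i}^{\perp}=\vx-\proj_{\cQ_{i}}\vx$. For $i\leq\tau$, let
$c_{i}=a_{i}/\|\vx_{i-1}^{\perp}\|$ in adjoint steps and $c_{i}=0$ otherwise.
We show that $\|\proj_{\cE}\proj_{\cS}\|\leq\epsilon\leq1/10$ implies
\begin{equation} \label{cosine}
\sum_{i\leq\tau}c_{i}^{2}\leq5\epsilon^{2}.
\end{equation}

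Normalize $\|\vx\|=1$ in this step. Let $k$ be the last adjoint step with
$k\leq\tau$; if there is none, (\ref{cosine}) is trivial. Let $\cF$ be the
span of the $\vq_{j}$ in forward steps $j<k$. Then
$\|\proj_{\cF}\vx\|^{2}\leq\zeta$. Let $\vg$ be the sum of $a_{i}\vq_{i}$ over
adjoint steps $i\leq k$, and put $b=\|\vg\|\leq1$.

In a forward step $j<k$, the definition of $\cE$ gives
\begin{equation} \label{modE}
\vq_{j}-a_{j}\vx_{j-1}^{\perp}/\|\vx_{j-1}^{\perp}\|^{2}\in\cE.
\end{equation}
Modulo $\cE$, the vector $\vx_{j}^{\perp}=\vx_{j-1}^{\perp}-a_{j}\vq_{j}$ thus
equals $\vx_{j-1}^{\perp}$ times the number
$1-a_{j}^{2}/\|\vx_{j-1}^{\perp}\|^{2}\in[0,1]$. An adjoint step $i$ subtracts
$a_{i}\vq_{i}$, and $\vx_{0}^{\perp}\in\cE$. Consequently $\vx_{j}^{\perp}$
equals $-\sum_{i}\theta_{ij}a_{i}\vq_{i}$ modulo $\cE$, with the sum over
adjoint steps $i\leq j$ and $\theta_{ij}\in[0,1]$. Its distance from $\cE$ is
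at most $b$.

By (\ref{modE}) and the Cauchy-Schwarz inequality, every unit vector in $\cF$
is within $b\sqrt{\zeta}/(1-\zeta)$ of $\cE$. It follows that
\begin{equation}
\|\proj_{\cF}\proj_{\cS}\|\leq\epsilon'
=\epsilon+\frac{b\sqrt{\zeta}}{1-\zeta}\leq\frac{1}{2}.
\end{equation}
Since $\vg\in\cF+\cS$ and $\vg\perp\cF$, we can write
$\vg=\vr-\proj_{\cF}\vr$ with $\vr\in\cS$, and then $\|\vr\|\leq2b/\sqrt{3}$.
Hence
\begin{equation}
b^{2}=\vg^{\T}\vx\leq(\epsilon+\epsilon'\sqrt{\zeta})\|\vr\|
\leq(1.6\epsilon+0.2b)b.
\end{equation}
This gives $b\leq2\epsilon$, and (\ref{cosine}) follows from
$\sum_{i\leq\tau}c_{i}^{2}\leq b^{2}/(1-\zeta)$.

\emph{Step 3: Change of measure.}
The bounds in this step hold for each value of the algorithm's seed, which we
suppress. Let $\cT_{i}$ consist of $\vy$ and the first $i$ answers. Let
$\mathbb{P}_{\vx}$ be the law of $(\mA,\vy)$ given the signal $\vx$. Under
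$\mathbb{P}_{\bs{0}}$, the vector $\vy$ is independent of $\mA$. The
likelihood ratio of $\cT_{i}$ is
\begin{equation}
\cL_{i}(\vx)=\E_{\bs{0}}\left[\left.
\exp\frac{2\vy^{\T}\mA\vx-\|\mA\vx\|^{2}}{2\sigma^{2}}\right|\cT_{i}\right],
\end{equation}
and we set $\cL_{-1}=1$. It has two properties.

First, $\cL_{i}$ is invariant under orthogonal maps that fix $\cQ_{i}$
pointwise. Indeed, under $\mathbb{P}_{\bs{0}}$ the queries expose $\mV^{\T}$
only on $\cQ_{i}$, and it remains a Haar isometry on the complement. Second,
if $\|\vy\|\leq N$, then $\ln\cL_{i}$ is $CN^{3/2}$-Lipschitz on the ball of
radius $6\sqrt{N}$. The exponent has this property for every realization of
$\mA$, because $\|\mA\|^{2}\leq2N$.

Put $\rho_{i}=\cL_{i}/\cL_{i-1}$. Let $\cQ_{i}^{-}=\cQ_{i-1}$ in an adjoint
step, and $\cQ_{i}^{-}=\cQ_{i}$ in a forward step or for $i=0$. This subspace
is determined before the $i$th answer arrives. Let $\pi_{i}$ be the law of
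$\vx'=\va+r\ve$, where the three variables are independent, $\va$ is uniform
in the ball of radius $3\sqrt{N}$ in $\cQ_{i}^{-}$, $r$ is uniform on
$[0,3\sqrt{N}]$, and $\ve$ is a uniform unit vector orthogonal to
$\cQ_{i}^{-}$. The mixture $\bar{\rho}_{i}=\int\rho_{i}d\pi_{i}$ has
conditional mean one under $\mathbb{P}_{\bs{0}}$ given the past. Thus
$\prod_{i}\bar{\rho}_{i}$ is the density of a law $\bar{\mathbb{P}}$ of the
data, and this law does not involve the signal.

Suppose $\|\vx\|^{2}\leq2N$, $\|\vy\|\leq N$, and $|c_{i}|\leq1/4$. Under
$\pi_{i}$, consider the event that $\va$ is within $N^{-2}$ of
$\proj_{\cQ_{i}^{-}}\vx$ and $r$ is within $N^{-2}$ of
$\|\vx-\proj_{\cQ_{i}^{-}}\vx\|$. In an adjoint step with $\vq_{i}\neq\bs{0}$,
require also $|\vq_{i}^{\T}\ve-c_{i}|\leq N^{-2}$. A coordinate of a uniform
unit vector in dimension $n\in[3,N]$ has density at least
$\frac{1}{2}(1-u^{2})^{(n-3)/2}\geq\frac{1}{2}e^{-Nu^{2}}$ for
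$u^{2}\leq1/2$. The event therefore has probability at least
$\exp(-Nc_{i}^{2}-Ct\ln N)$.

On this event, an orthogonal map fixing $\cQ_{i}$ takes $\vx'$ to within
$CN^{-3/2}$ of $\vx$. The two properties, applied to $\cL_{i}$ and
$\cL_{i-1}$, give $\rho_{i}(\vx')\geq e^{-C}\rho_{i}(\vx)$. Integrating over
the event and multiplying over $i$, we obtain
\begin{equation} \label{ratio}
\frac{d\mathbb{P}_{\vx}}{d\bar{\mathbb{P}}}(\cT_{k})
\leq\exp\Bigl(N\sum_{i\leq k}c_{i}^{2}+Ct^{2}\ln N\Bigr).
\end{equation}

It remains to bound the probability of (\ref{stop}) when the data are
independent of $\vx$. Let $\tilde{x}_{n}$ be the centered version of
$x_{n}1_{\{|x_{n}|\leq X\}}$, with $X$ so large that
$\E(x_{n}-\tilde{x}_{n})^{2}\leq\zeta/64$. With probability tending to one,
\begin{equation} \label{typical}
\frac{N}{2}\leq\|\vx\|^{2}\leq2N,\quad
\|\vx-\tilde{\vx}\|^{2}\leq\frac{\zeta N}{32},\quad\|\vy\|\leq N.
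\end{equation}
Under (\ref{typical}), inequality (\ref{stop}) forces
$\|\proj_{\cQ_{i}}\tilde{\vx}\|\geq\sqrt{\zeta N}/2$. For a subspace of
dimension at most $t$ that is independent of $\vx$, a $1/2$-net and
Hoeffding's inequality bound the probability of this event by
$5^{t}\exp\{-\zeta N/(32X^{2})\}$.

Fix $\epsilon\leq1/10$. The events (\ref{cosine}) and (\ref{typical}) have
probability tending to one. Their intersection with $\{\tau=k\}$ is determined
by $(\vx,\cT_{k})$. Applying (\ref{ratio}) to it and summing over $k$ gives
\begin{equation}
\Pr(\tau<\infty)\leq o(1)
+t5^{t}e^{5\epsilon^{2}N+Ct^{2}\ln N-\zeta N/(32X^{2})}.
\end{equation}
Since $t^{2}\ln N=o(N)$, the right-hand side tends to zero for sufficiently
small $\epsilon$.
\end{IEEEproof}

\subsection{Higher Moments}
When $p\geq2$ moments converge, a few linear filtering stages are useful. The
asymptotic MSE of the best $n$-stage polynomial filter, familiar from
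reduced-rank detection~\cite{Honig01}, is
\begin{equation} \label{mn}
m_{n}=\min_{\deg q<n}\int\left\{(1-\lambda q(\lambda))^{2}
+\sigma^{2}\lambda q(\lambda)^{2}\right\}d\nu,
\end{equation}
with $m_{0}=1$. The linear minimum MSE (LMMSE) filter attains
$m_{\infty}=\int\sigma^{2}(\lambda+\sigma^{2})^{-1}d\nu$. The integral in
(\ref{mn}) equals
\begin{equation}
m_{\infty}+\int\frac{\lambda\{1-(\lambda+\sigma^{2})q(\lambda)\}^{2}}
{\lambda+\sigma^{2}}d\nu.
\end{equation}
Hence $m_{n}>m_{\infty}$ whenever $\nu$ has more than $n$ positive support
points.

\begin{theorem} \label{theorem2}
Let $\vx$ be standard Gaussian, let $n=\lfloor p/2\rfloor$, and suppose that
$\nu$ has more than $n$ positive support points. Let
$t_{N}=o(N^{1/(2p+1)})$, and let $\mA$ be the ensemble (\ref{ensemble}) in
$\cA_{p}(\nu)$. Every sequence of $t_{N}$-product algorithms satisfies
\begin{equation} \label{plateau}
N^{-1}\|\hat{\vx}-\vx\|^{2}\geq m_{n}-\oP(1).
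\end{equation}
On every ensemble in $\cA_{p}(\nu)$, there is an estimator using
$\max\{2n-1,0\}$ products whose conditional MSE given $\mA$ tends to $m_{n}$
almost surely.
\end{theorem}
\begin{IEEEproof}
The second claim is attained by $q(\mA^{\T}\mA)\mA^{\T}\vy$ with the minimizer
in (\ref{mn}). Its conditional MSE involves only the moments up to order
$2n\leq p$.

For the first claim, Gaussianity allows us to write $\vx=\mV\vz_{1}$ and
$\vw=\sigma\mU\vz_{1}'$ with $(\vz_{1},\vz_{1}')$ independent of
$(\mU,\mV,\mA_{0})$. Use the last form of Lemma~\ref{lemma1}, and append
$\hat{\vx}$ as a forward query. The vectors $\vz_{1}$ and $\vz_{1}'$ enter the
linear combinations only through the first answer. Thus
\begin{equation}
\mV^{\T}\hat{\vx}=q(\mA_{0}^{\T}\mA_{0})\mA_{0}^{\T}
(\mA_{0}\vz_{1}+\sigma\vz_{1}')+\va'
\end{equation}
for a random polynomial $q(\lambda)=\sum_{k}q_{k}\lambda^{k}$. Here $\va_{B}'$
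lies in the space $\cK$ spanned by the vectors obtained from the other columns
of $\mZ_{B}$ and $\mZ_{B}'$ by at most $t$ alternating multiplications with
$\mB$ and $\mB^{\T}$. This space has dimension $\cO(t^{2})=o(N)$ and is
independent of $(\vz_{1},\vz_{1}')$.

If $\|\hat{\vx}\|>3\sqrt{N}$, then (\ref{plateau}) follows from $m_{n}\leq1$.
Otherwise apply Lemma~\ref{lemma3} to $\mV^{\T}\hat{\vx}/3$. The component of
the symbol of $\mV^{\T}\hat{\vx}$ that belongs to $\vz_{1}$ is
$s^{2}q(s^{2})$, so $|q_{k}|\leq3\Gamma R^{p-3/2-2k}$. Since $2n\geq p-1$,
\begin{equation}
\sum_{k\geq n}|q_{k}|\|\mB\|^{2k}=\OP(R^{-1/2}).
\end{equation}
Put
$\vv_{k}=(\mB^{\T}\mB)^{k}\mB^{\T}(\mB\vz_{1,B}+\sigma\vz_{1,B}')$. Discarding
the rows of $\mD$ and projecting onto $\cK^{\perp}$, we obtain
\begin{equation} \label{residual}
\|\hat{\vx}-\vx\|\geq\Bigl\|\proj_{\cK^{\perp}}
\Bigl(\vz_{1,B}-\sum_{k<n}q_{k}\vv_{k}\Bigr)\Bigr\|-\oP(\sqrt{N}).
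\end{equation}
The $n+1$ vectors $\vz_{1,B},\vv_{0},\ldots,\vv_{n-1}$ are Gaussian with
bounded covariance and are independent of $\cK$. The projection changes each
by $\OP(t)$ in norm, and their normalized inner products concentrate around
their means. The square of the norm on the right of (\ref{residual}), divided
by $N$, therefore equals the integral in (\ref{mn}) for
$\sum_{k<n}q_{k}\lambda^{k}$, up to $\oP(1)(1+\sum_{k<n}q_{k}^{2})$. The
quadratic part of that integral is positive definite by the assumption on
$\nu$. Minimizing over the coefficients proves (\ref{plateau}).
\end{IEEEproof}

CAMP can also be run with taps computed from the exact empirical moments. The
following corollary covers this version, with a smaller exponent.

\begin{corollary} \label{corollary1}
If $t_{N}=o(N^{1/(2p+2)})$, then Theorem~\ref{theorem1} (for $p=1$) and
Theorem~\ref{theorem2} hold for an ensemble with deterministic singular
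values. They then apply to algorithms that know all singular values.
\end{corollary}
\begin{IEEEproof}
Take $L=0$, so that there are no GOE blocks, and replace (\ref{R}) by
$R^{2p}t^{2p+2}=o(N)$. Then $\mathrm{Tr}(\mD^{2p})=o(N)$ and (\ref{low}) still
hold. Expand $P$ in Legendre polynomials on $[-\Delta_{0},\Delta_{0}]$. The
$k$th Legendre polynomial is at most $(2|u|)^{k}$ in modulus for $|u|\geq1$,
and $\omega\geq N^{-C}$ on the interval. Hence (\ref{low}) implies
$\|P(s)\|^{2}\leq N^{C}(2|s|/\Delta_{0})^{2t}$ for $|s|>\Delta_{0}$. Using
this bound for $NK_{*}(s)$ in (\ref{J}) gives $J=\cO(1)$. The remaining
arguments are unchanged.
\end{IEEEproof}

\section{Matching Upper Bound}
With its parameters set to their SE values, OAMP/VAMP has the form
\begin{equation} \label{lmmse}
\bs{\ell}_{k}(\vv)=\mathop{\mathrm{argmin}}_{\vu\in\RR^{N}}
\left\{\|\vy-\mA\vu\|^{2}+\gamma_{k}\|\vu-\vv\|^{2}\right\},
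\end{equation}
\begin{equation} \label{oamp}
\vx_{k+1}=F_{k}(\vx_{k},\bs{\ell}_{k}(\vx_{k})),\quad\vx_{0}=\bs{0},
\end{equation}
for $k=0,\ldots,T-1$. The number $T$, the constants $\gamma_{k}>0$, and the
element-wise Lipschitz functions $F_{k}$ do not depend on $N$.

The next theorem combines known solvers. CG was used inside OAMP/VAMP in
\cite{Takeuchi17}, and its behavior in the presence of outliers goes back to
\cite{Axelsson86}. The Kaczmarz method for (\ref{lmmse}) is from
\cite{Strohmer09,Hefny17}. The proof is included because the exact threshold
requires a bound with no logarithmic factor.

\begin{theorem} \label{theorem3}
Let $\mA$ be any ensemble in $\cA_{p}(\nu)$.
\begin{enumerate}
\item For every $c>0$, an algorithm with at most $cN^{1/(2p+1)}$ products
achieves $N^{-1}\|\hat{\vx}-\vx_{T}\|^{2}=\oP(1)$.
\item For every $\epsilon>0$, a randomized algorithm that processes one row of
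$\mA$ at a time achieves $N^{-1}\|\hat{\vx}-\vx_{T}\|^{2}\leq\epsilon$ with
probability at least $1-\epsilon-o(1)$, using $\cO(MN)$ arithmetic operations
and $\cO(N)$ evaluations of the $F_{k}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The map $\bs{\ell}_{k}$ is $1$-Lipschitz. Comparison with $\vu=\vx$ shows that
the minimum in (\ref{lmmse}) is at most $\gamma_{k}W$, where
$W=\|\vx-\vv\|^{2}+\|\vw\|^{2}/\gamma_{k}$. In particular,
$\|\bs{\ell}_{k}(\vv)-\vv\|^{2}\leq W$. Suppose that each
$\bs{\ell}_{k}(\vv)$ is computed with squared error at most $\theta W$, with
$\theta\leq1$. Induction on $k$ then gives
$\|\hat{\vx}-\vx_{T}\|^{2}\leq C\theta(N+\|\vx\|^{2}+\|\vw\|^{2})$. It
suffices to make $\theta$ small. We write $\gamma=\gamma_{k}$.

For the first claim, run $2n$ steps of CG on the normal equations of
(\ref{lmmse}), starting from $\vv$. This uses at most $4n+2$ products. Let
$\lambda_{1}\geq\lambda_{2}\geq\cdots$ be the eigenvalues of $\mA^{\T}\mA$ and
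put $u_{i}=\lambda_{i}+\gamma$. CG minimizes the error in the energy norm.
Hence $\theta=\gamma^{-1}\max_{i}u_{i}\psi(u_{i})^{2}$ is admissible for every
polynomial $\psi$ of degree at most $2n$ with $\psi(0)=1$. Take
\begin{equation}
\psi(u)=\frac{(-1)^{n}\mathsf{T}_{2n+1}(\sqrt{u/u_{n+1}})}
{(2n+1)\sqrt{u/u_{n+1}}}\prod_{i=1}^{n}\left(1-\frac{u}{u_{i}}\right),
\end{equation}
where $\mathsf{T}_{2n+1}$ is the Chebyshev polynomial of the first kind. This
gives
\begin{equation}
\theta\leq\frac{1+\lambda_{n+1}/\gamma}{(2n+1)^{2}}.
\end{equation}
Weak convergence and (\ref{moment}) imply
$n\lambda_{n+1}^{p}\leq\sum_{i\leq n}\lambda_{i}^{p}=o(N)$ almost surely when
$n=o(N)$. For $n=\lfloor cN^{1/(2p+1)}/(5T)\rfloor$ we obtain
$\lambda_{n+1}=o(n^{2})$, so $\theta\to0$.

For the second claim, $\bs{\ell}_{k}(\vv)-\vv$ is the first block of the
minimum-norm solution $\bs{s}$ of
$(\mA,\sqrt{\gamma}\mI_{M})\bs{s}=\vy-\mA\vv$, and $\|\bs{s}\|^{2}\leq W$. The
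randomized Kaczmarz method started at zero stays in the row space, where all
singular values are at least $\sqrt{\gamma}$. Its expected squared error after
$j$ steps is therefore at most~\cite{Strohmer09,Hefny17}
\begin{equation}
\left(1-\frac{\gamma}{\|\mA\|_{\mathrm{F}}^{2}+\gamma M}\right)^{j}W.
\end{equation}
Since $\|\mA\|_{\mathrm{F}}^{2}/N\to1$, Markov's inequality shows that
$j=\cO(N)$ steps reach any fixed $\theta$ with any fixed confidence. Each step
costs $\cO(N)$ operations, and the row norms cost $\cO(MN)$ once.
\end{IEEEproof}

\begin{corollary} \label{corollary2}
Suppose that $p=1$, or that the signal is Gaussian and $\nu$ has more than
$p/2$ positive support points. A budget $t_{N}$ suffices to reproduce every
iteration (\ref{oamp}) up to $\oP(\sqrt{N})$, on every ensemble in
$\cA_{p}(\nu)$, if and only if
\begin{equation}
\liminf_{N\to\infty}t_{N}N^{-1/(2p+1)}>0.
\end{equation}
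\end{corollary}
\begin{IEEEproof}
Sufficiency is Theorem~\ref{theorem3}. If the lower limit is zero, apply
Theorem~\ref{theorem1} or Theorem~\ref{theorem2} along a subsequence. The
LMMSE estimator is an instance of (\ref{oamp}), and its MSE tends to
$m_{\infty}<m_{\lfloor p/2\rfloor}$. Thus it cannot be reproduced.
\end{IEEEproof}

\begin{table}[t]
\begin{center}
\caption{Worst-case cost of a fixed number of OAMP/VAMP iterations on
$\cA_{1}(\nu)$, at a small fixed accuracy.}
\label{table1}
\begin{tabular}{|c|c|c|}
\hline
Full decomposition & Products only & Row-sequential\\
\hline
$\cO(M^{2}N)$ operations & $\Theta(N^{1/3})$ products
& $\cO(MN)$ operations\\
\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{table1} summarizes the case $p=1$. A standard dense product takes
order $MN$ operations. Hence the accuracy of OAMP/VAMP is available at the
complexity order of AMP throughout $\cA_{1}(\nu)$, but not with updates built
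from full matrix-vector products. Sequential updates were observed to help AMP
on matrices with non-zero mean in \cite{Caltagirone14,Manoel15}. On the
ensembles (\ref{ensemble}), their advantage is provably polynomial in $N$.

\section{Examples}
The values in this section are evaluations of the asymptotic formulas above.
We take $1/\sigma^{2}=30$~dB, as in \cite{Takeuchi20}.

First let $M=N$, let $\nu$ be the point mass at one, and take $\mB$
proportional to the identity. The ensemble (\ref{ensemble}) with $p=1$ then
satisfies $\|\mA-\mU\mV^{\T}\|_{\mathrm{F}}^{2}=o(N)$, so it is close to an
orthogonal matrix. The LMMSE filter attains the MSE
$\sigma^{2}/(1+\sigma^{2})$, about $-30$~dB. Every algorithm within the budget
$t_{N}=o(N^{1/3})$ has asymptotic MSE at least $0$~dB. This includes CAMP with
any denoisers, for a Bernoulli-Gaussian signal of any fixed density.

Next let $\nu$ be the limit for the geometrically spaced singular values in
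\cite[Corollary~2]{Takeuchi20}, with condition number $\kappa=10$ and
$\delta=0.6$. Its second moment is
\begin{equation}
\nu_{2}=\frac{(\kappa^{2}+1)\ln\kappa}{\delta(\kappa^{2}-1)}\approx3.915.
\end{equation}
For a Gaussian signal, $m_{1}=1-1/(\nu_{2}+\sigma^{2})\approx0.745$ and
$m_{\infty}\approx0.402$. On the ensemble (\ref{ensemble}) with $p=2$, one
matched-filter product lowers the MSE from $1$ to $0.745$. The rest of the
budget $t_{N}=o(N^{1/5})$ gives no further improvement, whereas $cN^{1/5}$
products reach $0.402$.

\begin{thebibliography}{99}
\bibitem{Takeuchi20}
K.~Takeuchi, ``Convolutional approximate message-passing,'' \emph{IEEE Signal
Process. Lett.}, vol.~27, 2020, arXiv:2002.08632.
\bibitem{Ma17}
J.~Ma and L.~Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, vol.~5, 2017.
\bibitem{Rangan19}
S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message
passing,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019, arXiv:1610.03082.
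\bibitem{Donoho09}
D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for
compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol.~106, 2009.
\bibitem{Takeuchi21}
K.~Takeuchi, ``Bayes-optimal convolutional AMP,'' \emph{IEEE Trans. Inf.
Theory}, vol.~67, 2021.
\bibitem{Liu22}
L.~Liu, S.~Huang, and B.~M. Kurkoski, ``Memory AMP,'' \emph{IEEE Trans. Inf.
Theory}, vol.~68, 2022.
\bibitem{Celentano20}
M.~Celentano, A.~Montanari, and Y.~Wu, ``The estimation error of general first
order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{Braverman20}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, ``The gradient
complexity of linear regression,'' in \emph{Proc. COLT}, 2020.
\bibitem{Liu23}
Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang, ``Accelerated gradient algorithms
with adaptive subspace search for instance-faster optimization,''
arXiv:2312.03218, 2023.
\bibitem{Derezinski26}
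M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, ``The matrix-vector
complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{Chewi23}
S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, ``Query lower
bounds for log-concave sampling,'' in \emph{Proc. FOCS}, 2023.
\bibitem{Davidson01}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and
Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
North-Holland, 2001.
\bibitem{Lu21}
Y.~M. Lu, ``Householder dice: A matrix-free algorithm for simulating dynamics
on Gaussian and random orthogonal ensembles,'' \emph{IEEE Trans. Inf. Theory},
vol.~67, 2021.
\bibitem{Bolthausen14}
E.~Bolthausen, ``An iterative construction of solutions of the TAP equations
for the Sherrington-Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325,
2014.
\bibitem{Simchowitz18}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht, ``Tight query complexity lower
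bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC},
2018.
\bibitem{Koosis88}
P.~Koosis, \emph{The Logarithmic Integral I}. Cambridge Univ. Press, 1988.
\bibitem{Honig01}
M.~L. Honig and W.~Xiao, ``Performance of reduced-rank linear interference
suppression,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{Takeuchi17}
K.~Takeuchi and C.-K. Wen, ``Rigorous dynamics of expectation-propagation
signal detection via the conjugate gradient method,'' in \emph{Proc. IEEE
SPAWC}, 2017.
\bibitem{Axelsson86}
O.~Axelsson and G.~Lindskog, ``On the rate of convergence of the
preconditioned conjugate gradient method,'' \emph{Numer. Math.}, vol.~48,
1986.
\bibitem{Strohmer09}
T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with
exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, 2009.
\bibitem{Hefny17}
A.~Hefny, D.~Needell, and A.~Ramdas, ``Rows versus columns: Randomized
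Kaczmarz or Gauss-Seidel for ridge regression,'' \emph{SIAM J. Sci. Comput.},
vol.~39, 2017.
\bibitem{Caltagirone14}
F.~Caltagirone, L.~Zdeborov\'a, and F.~Krzakala, ``On convergence of
approximate message passing,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Manoel15}
A.~Manoel, F.~Krzakala, E.~W. Tramel, and L.~Zdeborov\'a, ``Swept approximate
message passing for sparse estimation,'' in \emph{Proc. ICML}, 2015.
\end{thebibliography}

\end{document}
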